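# On Zaitsev's theorem and the Prokhorov distance between a strongly Rayleigh process and the associated Gaussian process

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Let $N$ be a finite point process on a measurable space $\mathbf X$ and let $n\ge2$ be an integer such that $EN(\mathbf X)\le n$. On a countable class $\mathbf F$ of measurable sets define

$$Z_n(A)=\frac1{\sqrt n}\,[N(A)-EN(A)],$$

and let $G_n$ be the centered Gaussian process with the same covariances. Write $\pi(Z_n,G_n)$ for the infimum of the $\varepsilon$ for which the two processes can be coupled with $\Pr\{\sup_{\mathbf F}|Z_n-G_n|>\varepsilon\}\le\varepsilon$. This is the Prokhorov distance in Strassen's coupling form.

Le Cam [14] considered $N=\sum\delta_{\xi_j}$, with $n$ independent $\xi_j$ of arbitrary laws. He bounded $\pi(Z_n,G_n)$ in terms of $n$ and the Vapnik-Červonenkis exponent $v$ of $\mathbf F$ alone. To improve the rate he turned to a theorem of Zaitsev [20]. Let $S$ be a centered vector of $\mathbf R^k$ with covariance $\Sigma$, and let $\phi(z)=\log Ee^{z\cdot S}$. Zaitsev assumes that

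(A$_1$) $\phi$ is analytic for $z\in\mathbf C^k$, $\tau|z|\le1$;

(A$_2$) in that ball, $|\partial_u\partial_w^2\phi(z)|\le\tau|u|\,(\Sigma w\cdot w)$ for all real $u,w$.

He concludes that the Euclidean Prokhorov distance from $S$ to $\mathcal N(0,\Sigma)$ is at most $Ck^2\tau(1+|\log\tau|)$. Le Cam asked whether a different proof would lower the power of $k$.

These hypotheses do not mention independence. One may therefore also ask whether the universal bound of [14] needs it. We answer both questions.

**I.** *Under (A$_1$), (A$_2$), with $\tau\le1$, the distance is at most $Ck\tau L^{5/2}$. Here $L=\log\{k(3+|\Sigma|)/\tau\}$ and $|\Sigma|$ is the largest eigenvalue. The power of $k$ cannot be lowered* (Theorem 2).

This follows from Theorem 1, where the Euclidean ball is replaced by the ball of any seminorm. Apart from logarithms, the dimension then enters only through the Gaussian mean of that seminorm.

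Call a polynomial *stable* if it does not vanish when all its variables have positive imaginary part. Call $N$ *strongly Rayleigh* if, for each finite measurable partition, the vector of counts has a stable generating polynomial or is a limit in law of such vectors. Le Cam's process has this property, since its generating polynomials are products of linear forms. So do the determinantal processes with Hermitian trace class kernel, among them uniform spanning trees and the eigenvalues of the Gaussian unitary and complex Ginibre ensembles. So do conditional Poisson samples, and finite symmetric exclusion processes started from a fixed configuration. See [7].

**II.** *For every strongly Rayleigh $N$ with $EN(\mathbf X)\le n$ and every countable class of V.C. dimension at most $v$, $v\ge1$,*

$$\pi(Z_n,G_n)\le C(v)\,n^{-1/(2v)}(\log n)^6 .$$

*The power of $n$ is the best possible. For orthants of $\mathbf R^d$ the bound is $C(d)\,n^{-1/2}(\log n)^{d+4}$* (Theorem 4).

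The logarithms are not claimed to be optimal. For fixed $k$ Zaitsev's bound remains the better one, since it has one logarithm and does not involve $\Sigma$.

For independent observations on general V.C. classes, [14] reaches the exponents $1/(8+10v)$ and $1/(2+12v)$. Coupling errors with exponents $1/(2+10v)$ and $1/(6+4v)$ are given by Berthet and Mason [5] and by Cattaneo, Masini and Underwood [8]. The Hungarian construction [13], [19] does better when there is Euclidean structure. For bounded independent vectors see also [10].

For strongly Rayleigh laws there are concentration inequalities [17] and finite dimensional central limit theorems [11], [16]. Michelen and Sahasrabudhe [16] already derive normal approximation from the absence of zeros. We know of no earlier coupling bound that is uniform over these processes.

The proof of Theorem 1 has three ingredients:

a) an interpolation between $S$ and the Gaussian, whose velocity is expressed by Hermite polynomials, as in Bonis [6];

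b) a choice of that velocity adapted to the spectrum of $\Sigma$;

c) a dimension free inequality of Bernstein type, which controls the tail of a series that may otherwise diverge.

We begin with (c).

Throughout, $z\cdot w=\sum z_iw_i$ is bilinear and $|z|$ is the Hermitian norm. The vectors $\gamma,\gamma'$ are independent standard Gaussian in $\mathbf R^k$, and $W=\gamma+i\gamma'$. We write $[Y]_p=(E|Y|^p)^{1/p}$. The letters $C,c$ denote positive constants that may change from line to line.

## 2) An inequality of Bernstein type.

For a polynomial $h$ on $\mathbf C^k$, rotation invariance gives $Eh(\theta+W)=h(\theta)$. A shift of $\gamma$ then yields

$$Eh(W)e^{\theta\cdot\gamma}=h(\theta)e^{\theta\cdot\theta/2}\tag{2.1}$$

for real $\theta$, hence for complex $\theta$. By Fourier uniqueness, if $R$ is positive definite and $F$ is bounded together with all its derivatives,

$$E[h(\partial)F](y+R^{1/2}\gamma)=E\,h(R^{-1/2}W)\,F(y+R^{1/2}\gamma).\tag{2.2}$$

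For $h$ of degree $j$, estimates drawn from (2.2) grow like $j^{j/2}$. The next lemma removes this growth when $F$ has bounded spectrum.

**Lemma 1.** *Let $\|\cdot\|$ be a norm on $\mathbf C^k$ and let $\sigma\ge E\|W\|$. Let $F(y)=\int e^{i\theta\cdot y}m(d\theta)$, where $m$ is a finite complex measure carried by $\{\theta\in\mathbf R^k:\|\theta\|\le1\}$. Assume $|F|\le1$ on $\mathbf R^k$. Then, for every homogeneous polynomial $h$ of degree $j\ge1$,*

$$|E[h(\partial)F](\sigma\gamma)|\le e^{2j}\sup_{\|z\|\le1}|h(z)|.$$

Remark. Formula (2.4) below is a weighted reproducing formula of the kind introduced by Berndtsson and Andersson [4]. The point here is the choice of the weight.

Proof. By a change of scale take $\sigma=1$. The function $\Psi(z)=E\|z+W\|$ is convex and smooth, and its derivatives of positive order are bounded. With $z=x+iy$, put

$$a=\nabla_x\Psi-i\nabla_y\Psi,\qquad H=(\partial a_p/\partial\bar z_q)_{p,q}.$$

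The differential of $\Psi$ is $w\mapsto\operatorname{Re}(a\cdot w)$. The matrix $H$ is twice the complex Hessian of $\Psi$. It is Hermitian and nonnegative, with trace $\frac12\Delta\Psi$. We have

$$|a\cdot w|\le\|w\|,\qquad \operatorname{Re}\,(a(z)\cdot z)\ge\|z\|-1,\qquad \operatorname{tr}H\le\tfrac12.\tag{2.3}$$

The first inequality holds because $\Psi$ is 1-Lipschitz for $\|\cdot\|$. The second follows from $\operatorname{Re}(a(z)\cdot z)\ge\Psi(z)-\Psi(0)$. For the third, Gaussian integration by parts shows that $\Delta\Psi(z)$ is the expected derivative of the norm at $z+W$ in the direction $W$. This is at most $E\|W\|\le1$.

Fix $\theta\in\mathbf C^k$ and consider on $\mathbf C^{2k}$ the form

$$h(z)\exp\{\tfrac12z\cdot z+w\cdot(\theta-z)\}\,dz_1\wedge\dots\wedge dz_k\wedge dw_1\wedge\dots\wedge dw_k .$$

It is holomorphic of top degree, hence closed. Restrict it to the surface $w=x+\lambda a(z)$, where $\lambda\ge0$. The exponent becomes

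$$-\tfrac12|z|^2+(x+\lambda a)\cdot\theta-\lambda\,a\cdot z,$$

and $dz\wedge dw$ becomes $\det(\frac12I+\lambda H)\,dz\wedge d\bar z$.

Apply Stokes' theorem on $[0,\lambda]\times\{|z|\le r\}$. Since $a$ and its derivatives are bounded, the factor $e^{-|z|^2/2}$ makes the lateral term vanish as $r\to\infty$. Thus the integral over the surface does not depend on $\lambda$. Its value at $\lambda=0$ is given by (2.1), so that, with $a$ and $H$ evaluated at $W$,

$$h(\theta)e^{\theta\cdot\theta/2}=E\big\{h(W)\,e^{\theta\cdot(\gamma+\lambda a)}\,e^{-\lambda a\cdot W}\det(I+2\lambda H)\big\}.\tag{2.4}$$

Replace $\theta$ by $i\theta$ and integrate with respect to $m$. This gives

$$E[h(\partial)F](\gamma)=E\big\{h(W)\,F(\gamma+\lambda a)\,e^{-\lambda a\cdot W}\det(I+2\lambda H)\big\}.$$

The Phragmén-Lindelöf theorem, applied to $s\mapsto F(x+sy)$, bounds $|F(x+iy)|$ by $\exp\sup\{|\theta\cdot y|:\theta\in\mathbf R^k,\ \|\theta\|\le1\}$. Hence, by (2.3),

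$$|F(\gamma+\lambda a)|\le e^\lambda,\qquad|e^{-\lambda a\cdot W}|\le e^{\lambda-\lambda\|W\|},\qquad 0<\det(I+2\lambda H)\le e^\lambda .$$

Take $\lambda=j$ and use $\|W\|^je^{-j\|W\|}\le e^{-j}$. ∎

## 3) A coupling theorem in $\mathbf R^k$.

**Theorem 1.** *Let $\|\cdot\|$ be a seminorm on $\mathbf C^k$ and let $\ell>0$ satisfy $\ell\ge E\|W\|$. Let $S$ be centered with covariance $\Sigma$, and put $D=\Sigma+\ell^2I$. Assume that for $\|z\|<1$ the variable $e^{z\cdot S}$ is integrable with nonzero expectation, and that*

$$|\partial_u^2\phi(z)|\le K\,(Du\cdot u),\qquad u\in\mathbf R^k.\tag{3.1}$$

*Let $U$ be a finite subset of the Euclidean unit ball of $\mathbf R^k$. Let $L\ge2$ satisfy $e^L\ge\max\{\operatorname{card}U,\ k|D|/\ell^2\}$. Then $S$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that*

$$\Pr\Big\{\max_{u\in U}|u\cdot(S-G)|>C\,\ell\,L^{5/2}\Big\}\le e^{-L},$$

*where $C$ depends only on $K$.*

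Proof. Add the coordinate vectors to $U$. Then $|y|_U=\max_U|u\cdot y|$ is a norm and $\operatorname{card}U\le e^{2L}$. Add $\ell|z|/\sqrt k$ to $\|z\|$. This gives a norm with a smaller ball and with $E\|W\|\le3\ell$. Gaussian concentration yields

$$[\,\|W\|\,]_q\le C\ell\sqrt q,\qquad q\ge1.\tag{3.2}$$

Write $\phi=\sum_{j\ge2}\phi_j$ with $\phi_j$ homogeneous of degree $j$, and let $|u|_D^2=Du\cdot u$. Polarization of (3.1) and Cauchy's inequality give, for real $u,w$ and all $z$,

$$|\partial_u\partial_w\phi_j(z)|\le K\|z\|^{j-2}|u|_D|w|_D.\tag{3.3}$$

On the unit ball $|z|^2\le k/\ell^2$. Euler's identity and (3.3) therefore give

$$\sup_{\|z\|\le1}|\phi_j(z)|\le\frac{2Ke^L}{j(j-1)}.\tag{3.4}$$

*a) Smoothing.* Let $\sigma=C_0\ell L$, with $C_0$ a large absolute constant. Let $g$ be the square root of the density of $\gamma/(2\sigma)$. For the unitary Fourier transform, $|\hat g|^2$ is the density of $\sigma\gamma$.

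Restrict $g$ to $\{\|\theta\|\le e^{-3}/2\}$ and normalize it in $L_2$, obtaining $g_1$. Let $\zeta$ have density $|\hat g_1|^2$. Its characteristic function vanishes for $\|\theta\|>e^{-3}$. By (3.2), its total variation distance to $\sigma\gamma$ is at most

$$\Big(\int(g-g_1)^2\Big)^{1/2}\le\big(2\Pr\{\|\gamma\|>e^{-3}\sigma\}\big)^{1/2}\le e^{-L}.$$

Take $S,\gamma,\gamma',\zeta$ independent. A union bound gives

$$\Pr\{|\sigma\gamma+\zeta|_U>C\sigma\sqrt L\}\le2e^{-L}.\tag{3.5}$$

*b) Interpolation.* For $0\le t\le1$ let

$$R_t=t\Sigma+\sigma^2I,\qquad Y_t=\sqrt{1-t}\,S+R_t^{1/2}\gamma+\zeta.$$

In law, $Y_0$ and $Y_1$ are $S$ and $G$ with the same independent noise $\sigma\gamma+\zeta$ added. The characteristic function of $Y_t$ vanishes for $\|\theta\|>e^{-3}$. Elsewhere it equals

$$Ee^{i\theta\cdot\zeta}\,\exp\Big\{-\tfrac12R_1\theta\cdot\theta+\sum_{j\ge3}(1-t)^{j/2}\phi_j(i\theta)\Big\}.$$

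Let $\mu_t$ be the density of $Y_t$ and let $c_j(t)=\frac j2(1-t)^{j/2-1}$. Apply Lemma 1, with the norm $e^3\|\cdot\|$, to the translates of $y\mapsto EF(y+\zeta)$, where $F$ is smooth with compact support and $|F|\le1$. Since $R_t\ge\sigma^2I$, this and (3.4) show that

$$c_j(t)\int|\phi_j(-\partial)\mu_t|\le Ke^{L-j}.\tag{3.6}$$

Hence the series $\sum_{j\ge3}c_j(t)\phi_j(-\partial)\mu_t$ converges in $L_1$, uniformly in $t$. Comparing Fourier transforms shows that its integral over $[0,t]$ is $\mu_0-\mu_t$. So, for real $F$ bounded together with all its derivatives,

$$\frac d{dt}EF(Y_t)=-\sum_{j\ge3}c_j(t)\,E[\phi_j(\partial)F](Y_t).\tag{3.7}$$

By (3.6) the terms with $j>2L$ contribute at most $Ce^{-L}\sup|F|$.

*c) The velocity.* Let $\lambda_i=4^i\ell^2$ for $i\ge0$, and let $P_i$ be the spectral projection of $D$ for the interval $[\lambda_i,\lambda_{i+1})$. At most $2L$ of these projections are nonzero. Put $T_{i,s}=sP_i+\sum_{i'>i}P_{i'}$ and

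$$V_j(z)=\sum_i\int_0^1P_i\,(\nabla\phi_j)(T_{i,s}z)\,ds.$$

The sum $z\cdot V_j(z)$ telescopes to $\phi_j(z)$. Define the random vector

$$v_t=-\operatorname{Re}\sum_{3\le j\le2L}c_j(t)\,V_j(R_t^{-1/2}W).$$

Apply (2.2) to the components of $\nabla F$. Then (3.7) becomes

$$\Big|\frac d{dt}EF(Y_t)-E\,v_t\cdot\nabla F(Y_t)\Big|\le Ce^{-L}\sup|F|.\tag{3.8}$$

We claim that for real $u$ with $|u|\le1$, and $t>0$,

$$[u\cdot v_t]_L\le\omega_t:=C\ell L^{3/2}\min\{1/t,\ (e^L/t)^{1/2}\}.\tag{3.9}$$

Fix $i,s,j$ and let $T=T_{i,s}R_t^{-1/2}$. This is a real symmetric matrix that commutes with $D$. Since $R_t\ge tD$ and $R_t\ge\sigma^2I$,

$$TDT\le I/t,\qquad|T|\le\beta_i:=\min\{(t\lambda_i)^{-1/2},\,1/\sigma\}.$$

The vector $\beta_iW$ has the law of $TW$ plus an independent centered vector. So Jensen's inequality and (3.2) give $[\,\|TW\|\,]_q\le C\ell\beta_i\sqrt q$.

The polynomial $Q(W)=P_iu\cdot(\nabla\phi_j)(TW)$ is homogeneous of positive degree, so $EQ=0$. By (3.3), the gradient of $\operatorname{Re}Q$ with respect to $(\gamma,\gamma')$ has length at most

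$$C\,|P_iu|\,(\lambda_i/t)^{1/2}\,\|TW\|^{j-2}.$$

The Maurey-Pisier inequality [18] states that $[f-Ef]_p\le C\sqrt p\,[\,|\nabla f|\,]_p$ for a smooth function $f$ of a standard Gaussian vector. Therefore

$$[\operatorname{Re}Q]_L\le C\sqrt L\,|P_iu|\,(\lambda_i/t)^{1/2}\,\big(C\ell\beta_i\sqrt{Lj}\big)^{j-2}.$$

The constant inside the last bracket is absolute. For $j\le2L$ that bracket is at most $1/2$, by the choice of $C_0$. Keep one of its $j-2$ factors, bound the others by $1/2$, and sum over $j$ with the weights $c_j(t)\le j/2$. This gives

$$[u\cdot v_t]_L\le C\ell L\sum_i|P_iu|\,\beta_i(\lambda_i/t)^{1/2}.$$

Now $\sum_i|P_iu|\le\sqrt{2L}$, and $\lambda_i/\sigma^2\le e^L$ whenever $P_i\neq0$. This proves (3.9).

*d) The coupling.* Let $w_t=e^3\omega_t$, $b(t)=\int_0^tw_s\,ds$ and $\delta=b(1)$. Then $\delta\le C\ell L^{5/2}$. By (3.9) we have $[\,|v_t|_U]_L\le e^2\omega_t$, so

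$$E(|v_t|_U-w_t)_+\le w_t^{1-L}E|v_t|_U^L\le w_te^{-L}.$$

Let $B$ be a nonempty closed set. Mollify the $|\cdot|_U$-distance to $B$, obtaining a smooth function $d$ that is 1-Lipschitz for $|\cdot|_U$ and differs from that distance by at most $\delta$. Take a smooth $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, with $-2\le\chi'\le0$. Put

$$F_t(y)=\chi\big((d(y)-b(t))/\delta\big).$$

The function $(b,t)\mapsto E\chi((d(Y_t)-b)/\delta)$ is continuously differentiable, by the uniform convergence in (3.7). Since $v_t\cdot\nabla d\le|v_t|_U$, inequality (3.8) gives

$$\frac d{dt}EF_t(Y_t)\ge-\frac2\delta E(|v_t|_U-w_t)_+-Ce^{-L}\ge-\Big(\frac{2w_t}\delta+C\Big)e^{-L}.$$

Now $F_0=1$ on $B$, and $F_1$ vanishes at distance $4\delta$ or more from $B$. Integration in $t$ yields

$$\Pr\{Y_0\in B\}\le\Pr\{\operatorname{dist}(Y_1,B)\le4\delta\}+Ce^{-L}.$$

By (3.5) the same inequality holds for $S$ and $G$, with $C\ell L^{5/2}$ in place of $4\delta$. Strassen's theorem supplies a coupling with exceptional probability $Ce^{-L}$. To finish, apply this with $L+\log C$ in place of $L$. ∎

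## 4) The dimension in Zaitsev's theorem.

Let $\pi_2$ and $\pi_\infty$ be the Prokhorov distances between the law of $S$ and $\mathcal N(0,\Sigma)$, for the Euclidean and the maximum coordinate norms.

**Theorem 2.** *There are absolute constants $C,c$ with the following properties.*

*1) If (A$_1$), (A$_2$) hold with $0<\tau\le1$, and $L=\log\{k(3+|\Sigma|)/\tau\}$, then*

$$\pi_2\le Ck\tau L^{5/2},\qquad\pi_\infty\le C\sqrt k\,\tau L^{5/2}.$$

*2) For every $k$ and every $0<\tau\le c/k$, there is a law satisfying (A$_1$), (A$_2$), with $\frac12I\le\Sigma\le2I$, for which*

$$\pi_2\ge k\tau/100,\qquad\pi_\infty\ge\sqrt k\,\tau/100.$$

Remark. The example in (2) is a discrete Gaussian law, as used by Banaszczyk [1] for the transference theorems of the geometry of numbers. The factor $k$ has the same origin as in those theorems.

Proof. 1) Take $\|z\|=\tau|z|$ and $\ell=\tau\sqrt{2k}$. Integrating (A$_2$) from $0$ to $z$ gives (3.1) with $K=1+\sqrt2$. Apply Theorem 1 to the coordinate vectors, with $2L$ in place of $L$. Since $e^{-2L}\le\tau$, this bounds $\pi_\infty$. Finally $\pi_2\le\sqrt k\,\pi_\infty$.

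2) Let $R=8/\tau$, and let $V(r)\le(2\pi er^2/k)^{k/2}$ be the volume of a ball of radius $r$. By the Minkowski-Hlawka theorem there is a lattice $\Lambda'$ with $\det\Lambda'\le V(R)$ whose nonzero vectors have length at least $R$. Let

$$\Lambda=\{x:x\cdot\omega\in2\pi\mathbf Z\text{ for all }\omega\in\Lambda'\},$$

so that $\det\Lambda\ge(2\pi)^k/V(R)$. Let $S$ take the value $x\in\Lambda$ with probability proportional to $e^{-|x|^2/2}$. Poisson's summation formula gives

$$Ee^{z\cdot S}=e^{z\cdot z/2}\,\frac{\Theta(z)}{\Theta(0)},\qquad\Theta(z)=\sum_{\omega\in\Lambda'}e^{i\omega\cdot z-|\omega|^2/2}.$$

By comparison of volumes, at most $(2m+3)^k$ points of $\Lambda'$ have length less than $(m+1)R$. If $c$ is small it follows that, for $|z|\le R/4$,

$$|\Theta(z)-1|\le\sum_{\omega\ne0}e^{-|\omega|^2/4}\le\sum_{m\ge1}(2m+3)^ke^{-m^2R^2/4}\le e^{-R^2/8}.$$

By Cauchy's inequalities, the second and third derivatives of $\log\Theta$ along unit vectors are at most $\tau/2$ in modulus for $|z|\le R/8=1/\tau$. This gives $\frac12I\le\Sigma\le2I$ and (A$_1$), (A$_2$).

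Let $G\sim\mathcal N(0,\Sigma)$. By Poisson's formula again, the density of $G$ modulo $\Lambda$ is at most $\sum_\omega e^{-|\omega|^2/4}/\det\Lambda\le2/\det\Lambda$. Hence

$$\Pr\{\operatorname{dist}(G,\Lambda)\le r\}\le2V(r)V(R)(2\pi)^{-k}\le2(erR/k)^k .$$

For $r=k\tau/100$ this is at most $1/2$. Thus, in every coupling, $|S-G|>r$ with probability at least $1/2$. Both lower bounds follow. ∎

## 5) Application to stable generating polynomials.

Let $(N_x)$ be a finite family of counts whose generating polynomial $p(w)=E\prod w_x^{N_x}$ is stable. Put $\rho_x=EN_x$ and $\psi(g)=\log E\exp\sum g_xN_x$. For real $f$ and $g$, the derivative $\partial_f^2\psi(g)$ is the variance of $\sum f_xN_x$ under the law tilted by $g$.

To verify (3.1) we must compare this with the true variance at $g=0$, which can be far smaller than $\sum\rho_xf_x^2$.

**Lemma 2.** *Assume $\sum\rho_x\le n$, $n\ge2$.*

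*1) Each partial sum of the $N_x$ has the law of a sum of independent Bernoulli variables. The factorial moments satisfy $\partial_{x_1}\cdots\partial_{x_m}p(\mathbf 1)\le\rho_{x_1}\cdots\rho_{x_m}$.*

*2) For real $f$ and $g$,*

$$\partial_f^2\psi(g)\le e^{2|g|_\infty}\,\partial_f^2\psi(0).$$

*3) There is an absolute constant $c$ such that, for complex $g$ with $|g|_\infty\le c/\log n$, the function $\psi$ is analytic and, for real $f$,*

$$|\partial_f^2\psi(g)|\le e^3\big\{\partial_f^2\psi(0)+|f|_\infty^2\big\}.$$

Remark. Statement (1) is known; see [7]. The concavity used below is familiar for hyperbolic polynomials [2]. We apply it twice, once in the variables and once in their reciprocals.

Proof. The homogenization of a stable polynomial with nonnegative coefficients is stable ([7], Theorem 4.5). So we may add one count, on which $f$ and $g$ are set to zero, and assume that $p$ is homogeneous. The bound $n$ still refers to the original counts only. Discard the counts that vanish identically.

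Let $q_x=\partial_xp/p$. It is homogeneous of degree $-1$. If all variables lie in the upper half plane, $q_x$ is a sum of terms $1/(w_x-r)$ with $\operatorname{Im}r\le0$. Hence $\operatorname{Im}q_x\le0$ there, and the inequality is strict by the maximum principle.

1) The generating polynomial of a partial sum is stable by Hurwitz's theorem. It therefore has only real roots, which gives the first assertion.

Since $q_x$ has no zero in the product of upper half planes, $\partial_xp$ is stable. The sign of $\operatorname{Im}q_x$ gives $\partial_yq_x(\mathbf 1)\le0$ for all $y$. This says that the law generated by $\partial_xp/\rho_x$ has means at most $\rho_y$. Induction on $m$ gives the second assertion.

2) Let $\Phi$ be either $1/q_x(w)$ or $q_x(1/w)$, operations on vectors being coordinatewise. In both cases $\Phi$ is a real rational function, homogeneous of degree 1, with $\operatorname{Im}\Phi>0$ on the product of upper half planes.

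For real $b$, the function $s\mapsto\Phi(b+s\mathbf 1)$ then maps the upper half plane into itself. It is thus of the form $c_1s+c_0-\sum m_i/(s-s_i)$ with $m_i\ge0$. It also equals $s\Phi(\mathbf 1+b/s)$. Comparing the coefficients of $1/s$ at infinity, we find

$$\partial_b^2\Phi(\mathbf 1)\le0.$$

Take $b=f-f_x\mathbf 1$, and let $b^2$ be the vector of squares. The first choice of $\Phi$ gives

$$\beta_x:=\tfrac12\partial_b^2q_x(\mathbf 1)\ge0.$$

Since $1/(\mathbf 1+sb)=\mathbf 1-sb+s^2b^2-\cdots$, the second gives

$$\alpha_x:=-\partial_{b^2}q_x(\mathbf 1)-\tfrac12\partial_b^2q_x(\mathbf 1)\ge0.$$

By homogeneity, $(\partial_x\psi)(sf)=e^{sf_x}q_x(e^{sf})=q_x(e^{sb})$. Differentiating twice at $s=0$,

$$\partial_x\partial_f^2\psi(0)=\partial_{b^2}q_x(\mathbf 1)+\partial_b^2q_x(\mathbf 1)=\beta_x-\alpha_x.$$

On the other hand $\partial_yq_x(\mathbf 1)=\operatorname{Cov}(N_x,N_y)$ for $y\ne x$. The rows of the covariance matrix sum to zero, because the total count is constant. Therefore

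$$\sum_x|\partial_x\partial_f^2\psi(0)|\le\sum_x(\alpha_x+\beta_x)=-\sum_{x,y}\operatorname{Cov}(N_x,N_y)(f_x-f_y)^2=2\,\partial_f^2\psi(0).$$

A real tilt preserves stability, so this inequality holds at every real point. Integrate it along the segment from $0$ to $g$.

3) Being homogeneous and stable, $p$ has no zero when all variables lie in the right half plane. So $\psi$ is analytic for $|g|_\infty\le3/2$. By (1), in that ball $\operatorname{Re}\psi\le(e^{3/2}-1)n$. The Borel-Carathéodory and Cauchy inequalities give

$$|\partial_f^2\psi(g)|\le Cn|f|_\infty^2,\qquad|g|_\infty\le1.\tag{5.1}$$

Let $g=g_1+ig_2$ with $|g|_\infty\le\varepsilon\le1/4$, and consider the function $s\mapsto\partial_f^2\psi(g_1+sg_2/2\varepsilon)$ on the upper half of the unit disc. Put $J=e^2\{\partial_f^2\psi(0)+|f|_\infty^2\}$. By (2) its modulus is at most $J$ on the diameter. By (5.1) it is at most $CnJ$ on the arc.

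The harmonic measure of the arc at $s=2i\varepsilon$ is $\frac4\pi\arctan2\varepsilon\le3\varepsilon$. The two constants theorem gives $|\partial_f^2\psi(g)|\le J(Cn)^{3\varepsilon}$. This is at most $eJ$ for $\varepsilon=c/\log n$. ∎

Suppose that laws with stable generating polynomials converge weakly. Their totals are Bernoulli sums, so tightness forces bounded means, and hence bounded exponential moments. Thus all moments converge. It follows that the factorial moment bound, the inequality $\operatorname{Var}N(B)\le EN(B)$, and Bernstein's inequality for $N(B)$ hold for every strongly Rayleigh process.

**Theorem 3.** *Let $N$ be strongly Rayleigh with $EN(\mathbf X)\le M$, $M\ge2$. Let $f:\mathbf X\to\mathbf R^k$ be measurable, take at most $M$ values, and satisfy $|f|\le b$. Let $U$ consist of at most $M$ vectors of length at most $b'$. Then $S=\int f\,dN-E\int f\,dN$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*

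$$\Pr\Big\{\max_{u\in U}|u\cdot(S-G)|>C\,b\,b'(\log M)^4\Big\}\le\frac1M,$$

*where $C$ is an absolute constant.*

Proof. We may take $b=b'=1$. Projecting on the span of the values of $f$, we may take $k\le M$. Partition $\mathbf X$ according to these values. The conclusion passes to limits in law when the covariances converge, so we may assume that the counts have a stable generating polynomial and total mean at most $2M$.

Put $\|z\|=c^{-1}\log(2M)\max_x|z\cdot f(x)|$, with $c$ as in Lemma 2. Then $E\|W\|\le\ell:=C(\log M)^{3/2}$, and we can take $\ell\ge1$. Since $|u\cdot f(x)|\le\ell|u|$, statement (3) of Lemma 2 gives (3.1) with $K=e^3$. By (5.1), $|\Sigma|\le CM$. So Theorem 1 applies with $L=C\log M$. ∎

## 6) A universal bound on the Prokhorov distance.

Say that $\mathbf F$ has *exponent* $v\ge1$, with constant $\kappa\ge1$, if for every probability measure $P$, any $r\ge2$ members of $\mathbf F$ include two with $P(A\Delta B)\le\kappa r^{-1/v}$.

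Haussler [12] showed that an $\varepsilon$-separated subset of a class of V.C. dimension $v$ has at most $e(v+1)(2e/\varepsilon)^v$ members. Such a class therefore has exponent $v$, with $\kappa=30$.

**Theorem 4.** *Let $N$ be strongly Rayleigh with $EN(\mathbf X)\le n$, where $n\ge2$ is an integer, and let $\mathbf F$ be countable.*

*1) If $\mathbf F$ has exponent $v$ with constant $\kappa$, then*

$$\pi(Z_n,G_n)\le C(v,\kappa)\,n^{-1/(2v)}(\log n)^6.$$

*2) If $\mathbf F$ consists of orthants $\prod_i(-\infty,t_i]$ of $\mathbf R^d$, then*

$$\pi(Z_n,G_n)\le C(d)\,n^{-1/2}(\log n)^{d+4}.$$

*3) For all integers $v\ge1$ and $n\ge2$, there are a finite class of V.C. dimension at most $v$ and a sample of $n$ independent, identically distributed points for which $\pi(Z_n,G_n)\ge c\,n^{-1/(2v)}$, with $c$ absolute.*

Remark. The pairing in step (b) below is due to Chazelle and Welzl [9]. The use of factorizations through a Hilbert space is borrowed from discrepancy theory [15]. Lower bounds of the kind in (3) go back to Beck [3]. The obstruction used here, that counts cannot be negative, is studied in [21].

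Proof. Orthants have V.C. dimension at most $d$, so in (2) we may take $v=d$. In (1) and (2) the constants depend on $v$ and $\kappa$.

If $\mathbf F$ shatters $m$ points then $1/m\le\kappa2^{-m/v}$, so its V.C. dimension is bounded. By Sauer's lemma, the sets $A\Delta B$ have at most $(m+1)^s$ traces on $m$ points, for an integer $s=s(v,\kappa)$. A class of dimension $d'$ has a dual class of dimension less than $2^{d'+1}$ (Assouad). Hence $r\ge2$ members of $\mathbf F$ generate at most $r^C$ atoms.

*a) Reduction to a finite class.* Let $P(B)=EN(B)/n$, completed to a probability measure by a mass at an outside point. Choose maximal subclasses $\mathbf F_1$ and $\mathbf F_0$ whose members are at mutual distance $P(A\Delta B)$ greater than $n^{-2}$ and $n^{-1/v}$ respectively. They have at most $Cn^{2v}$ and $Cn$ members.

Let $\mathbf D$ be the class of differences $A\Delta B$ with $P(A\Delta B)\le n^{-2}$. Put $m=2s+1$, and let $q$ be the probability that $m$ independent points of law $P$ all lie in one member of $\mathbf D$.

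Draw $n^2$ further points. If a member of $\mathbf D$ contains the first $m$, then with conditional probability at least $1/2$ the first such member contains at most one of the others. Now permute all the points at random. A trace of size at most $m+1$ contains the first $m$ with probability at most $(m+1)/\binom{n^2+m}m$. Hence

$$q\le2(n^2+m+1)^s(m+1)\Big/\binom{n^2+m}m\le Cn^{2s-2m}.$$

By Lemma 2 (1), the $m$-th factorial moment measure of $N$ is at most $n^mP^{\otimes m}$. This holds first on products of cells of finite partitions, and then everywhere by a monotone class argument. It follows that

$$\Pr\Big\{\sup_{B\in\mathbf D}N(B)\ge m\Big\}\le n^mq\le C/n.$$

Thus, outside probability $C/n$, replacing each set by a nearest member of $\mathbf F_1$ changes $Z_n$ by at most $C/\sqrt n$.

For statement (1) we also replace each $A\in\mathbf F_1$ by a nearest $A'\in\mathbf F_0$. The counts of $A\setminus A'$ and $A'\setminus A$ have mean at most $n^{1-1/v}$. By Bernstein's inequality and a union bound, this changes $Z_n$ by at most $Cn^{-1/(2v)}\log n$, outside probability $1/n$.

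For the Gaussian process, $\operatorname{Var}[G_n(A)-G_n(B)]\le2P(A\Delta B)$. Dudley's entropy bound and Gaussian concentration show that, for given $\varepsilon\ge1/n$,

$$\sup\{|G_n(A)-G_n(B)|:P(A\Delta B)\le\varepsilon^2\}\le C\varepsilon\sqrt{\log n}$$

outside probability $1/n$.

Since $\mathbf F$ is countable, a coupling on a finite subclass extends to $\mathbf F$ through regular conditional distributions. It remains to couple the processes on $\mathbf F_0$ for (1), and on $\mathbf F_1$ for (2).

*b) Proof of (1).* Consider $r\ge2$ members of $\mathbf F_0$ and give weight 1 to each of their atoms. Repeat the following $\lceil r/4\rceil$ times. Among the sets not yet used, choose two whose symmetric difference carries at most the fraction $2\kappa r^{-1/v}$ of the total weight, and double the weights in that difference. The choice is possible because more than $r/2$ sets remain.

The final total weight is at most $r^C\exp(2\kappa r^{1-1/v})$. So each point lies in at most $C(\log r+r^{1-1/v})$ of the chosen differences.

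For each chosen pair $(A,B)$, record the function $I_A-I_B$ and delete $A$. Starting from all of $\mathbf F_0$, repeat such rounds until one set is left, and record its indicator. There are at most $C\log n$ rounds.

Let $f$ be the vector of recorded functions. It takes at most $n^C$ values and satisfies

$$|f|^2\le Cn^{1-1/v}(\log n)^2.$$

Each $I_A$, $A\in\mathbf F_0$, is a sum of at most $C\log n$ distinct coordinates of $f$. That is, $I_A=u_A\cdot f$ with $|u_A|^2\le C\log n$. Theorem 3, with $M=n^C$, couples the processes on $\mathbf F_0$ to within $Cn^{-1/(2v)}(\log n)^{11/2}$, outside probability $1/n$.

*c) Proof of (2).* The members of $\mathbf F_1$ cut each axis into at most $Cn^{2d}$ intervals. Group these into dyadic blocks, and let $f$ be the vector of indicators of products of blocks. A point lies in at most $C(\log n)^d$ products. A member of $\mathbf F_1$ is a disjoint union of at most $C(\log n)^d$ products. Theorem 3 applies with $bb'\le C(\log n)^d$ and $M=n^C$.

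*d) Proof of (3).* Let $q$ be a power of 2 with $n^{1/v}\le q\le2n^{1/v}$. Let $\mathbf X$ be the affine space of dimension $v$ over the field with $q$ elements, and let $\mathbf F$ be the class of its hyperplanes. A shattered set is affinely independent and lies in a hyperplane, so it has at most $v$ points.

A random hyperplane contains a given point with probability $1/q$. It contains two given points with a probability that is the same for all pairs and at most $1/q^2$. Hence, for any vector $(u_x)$ with sum zero,

$$\max_{A\in\mathbf F}\Big(\sum_{x\in A}u_x\Big)^2\ge\Big(\frac1q-\frac1{q^2}\Big)|u|^2\ge\frac{|u|^2}{2q}.\tag{6.1}$$

Sample $n$ points uniformly from $\mathbf X$ and put $r=q^v\ge n$. The processes $Z_n$ and $G_n$ are sums of point masses $z_x$ and $g_x$ with total zero. By (6.1) the processes determine these masses. We always have $z_x\ge-\sqrt n/r\ge-r^{-1/2}$, while $\sqrt r\,g_x$ is centered Gaussian with variance $1-1/r\ge1/2$. So in every coupling

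$$|z-g|^2\ge T:=\frac1r\sum_x\big(-\sqrt r\,g_x-1\big)_+^2 .$$

Since $ET\ge c$ and $ET^2\le C$, the Paley-Zygmund inequality gives $\Pr\{T\ge c\}\ge c$. By (6.1), $\sup_{\mathbf F}|Z_n-G_n|\ge cq^{-1/2}$ with probability at least $c$. Since $q\le2n^{1/v}$, this proves (3). ∎
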